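\documentclass[11pt]{article}
\usepackage[margin=23mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem*{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Res}{Res}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal B}
\newcommand{\cR}{\mathcal R}

\title{\textbf{A strong imaginary-coded memory splits into a ladder\\
of frequencies in a noisy linear network}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Is a memory safe if the synaptic pattern that encodes it never changes?
Susman, Brenner and Barak proposed that memories reside in the anti-symmetric part of connectivity, as pairs of imaginary eigenvalues that homeostasis leaves alone.
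We examine this proposal in a linear network driven by white noise.
One memory plane is held fixed in the anti-symmetric part, while the symmetric part evolves under synaptic noise and the activity-averaged decorrelation rule.
We take the limit of a large network, and then of a strong memory observed at a typical late time.
We prove that the eigenvalue of the memory splits into infinitely many.
The $k$-th carries a share of the stored frequency proportional to $\sech((k-\frac12)h)$, where $h$ is set by the noise level through a theta function.
We also find the decay rates of these modes and their overlaps with the stored plane.
The leading mode remains misaligned with that plane at every noise level, but its overlap falls only logarithmically as the noise grows.
\end{abstract}

\bigskip

Synaptic strengths change spontaneously, by amounts comparable to the changes caused by activity \cite{DZ}.
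To reconcile this with lasting memory, Susman, Brenner and Barak \cite{SBB} suggested a division of labor.
Homeostasis keeps the real parts of the connectivity eigenvalues under control, and information is stored in their imaginary parts.
A memory is an anti-symmetric term $\rho(uv^T-vu^T)$, which makes activity rotate in the plane of $u$ and $v$.
Their decorrelation rule, adapted from \cite{MPC}, cannot alter such a term when its pre- and post-synaptic factors coincide.

Activity, however, is shaped by the whole matrix.
Noise continually couples the memory plane to the rest of the network through the symmetric part, and it falls to homeostasis to remove these couplings.
Suppose that the anti-symmetric part is preserved perfectly.
Does the network still have the mode that was stored?

One would expect so for a strong memory.
When a large imaginary rank-one term is added to an independent Hermitian random matrix, it creates a single outlying eigenvalue close to its own \cite{OW,DE,FKP}.
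Homeostasis destroys this independence, because its response depends on the activity that the memory generates.

Here we solve the resulting feedback problem for linear neurons, in the limit of a large network, a strong memory and long times.
The network stays stable, but the stored mode breaks into a ladder of modes.
We obtain the frequency, the decay rate and the overlap with the memory plane of every rung.

\section*{Results}

We use the rate network of \cite{SBB} with $N$ linear neurons and white-noise input,
\[
\dot x=Jx+\sqrt2\,\xi(t),\qquad J=W-I=Z+A .
\]
Here $Z$ is symmetric, and the anti-symmetric part holds one memory of strength $\rho>0$:
\[
A=\rho\,(uv^T-vu^T),\qquad u,v\ \text{orthonormal}.
\]
When $J$ is stable, the activity covariance $C$ solves
\begin{equation}\label{lyap}
JC+CJ^*=-2I .
\end{equation}
The decorrelation rule changes $W$ in proportion to $I-xx^T$.
Plasticity is slow, so we take its activity-averaged form $I-C$ as our model.
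We hold $A$ fixed, which favors the memory, and keep the symmetric part of the synaptic noise:
\begin{equation}\label{model}
dZ=(I-C)\,dt+\sqrt{\eps/N}\;dG .
\end{equation}
From now on $t$ is time on the scale of plasticity.
The matrix $G$ is a symmetric Brownian motion whose entries have variance $t$ off the diagonal and $2t$ on it.
A model with plasticity rate $\eta$, input intensity $2q$ and synaptic noise variance $\sigma^2/N$ per unit time rescales to this one, with $\eps=\sigma^2/(\eta q)$.

The memory is inserted at $t=0$ into a network at rest.
That is, $Z_0$ is drawn from the stationary law of Eq.~\eqref{model} with $A=0$ (see S1).

\paragraph{Fast rotation hides noise from homeostasis.}
A heuristic calculation shows what to expect.
Near $Z=-I$, a symmetric coupling $s$ between the memory plane and the other directions produces a covariance $2s/(2+i\rho)$.
The rule therefore damps it at rate $4/(4+\rho^2)$.
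Noise feeds $|s|^2$ at rate $\eps$, and the two balance when $|s|^2\approx\eps\rho^2/8$.
The disturbance thus grows in proportion to the memory.
It creates a second rotating mode, which hides noise in the same way and creates a third, and so on.

\paragraph{The memory splits into a ladder.}
This cascade has an exact outcome.
Let $h>0$ be the unique solution of
\begin{equation}\label{h}
\prod_{j\ge1}\coth^4(jh/2)=1+\eps .
\end{equation}
By Gauss's identity the product equals $\vartheta_4(e^{-h})^{-4}$, where $\vartheta_4(\theta)=1-2\theta+2\theta^4-\cdots$.
Put
\[
s_k=\Big(k-\frac12\Big)h,\qquad f_k=\frac{\sech s_k}{\sum_{j\ge1}\sech s_j}.
\]

\begin{theorem}
Fix $\eps>0$ in the model \eqref{lyap}--\eqref{model}.
For all $\rho$ and $T$, the network is stable throughout $[0,T]$ with probability tending to one as $N\to\infty$.
Let $t$ be an independent uniform time in $[0,T]$.
Order the eigenvalues $\lambda_1,\lambda_2,\dots$ of $J_t$ by decreasing imaginary part, and let $y_k$ be corresponding unit eigenvectors.
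Let $N\to\infty$ first, and then let $\rho\to\infty$ with $T/\rho^2\to\infty$.
For every fixed $k$, in probability,
\[
\frac{\Im\lambda_k}{\rho}\to f_k,\qquad
\Re\lambda_k\to-(1+\eps)\tanh^2 s_k,\qquad
|u^Ty_k|^2+|v^Ty_k|^2\to f_k .
\]
\end{theorem}

A term of rank two therefore produces arbitrarily many eigenvalues of order $\rho$.
Their limiting frequencies add up to the stored frequency, and their real parts stay bounded.
The symmetric part itself does not stay bounded.
Every eigenvalue of $J$ lies within $\|Z\|$ of $0$ or $\pm i\rho$, so $\|Z\|$ is at least of order $\rho$.

The time scale $\rho^2$ is sharp.
We show in Methods that, for $N\to\infty$,
\begin{equation}\label{early}
(\Im\lambda_1)^2\ \ge\ \rho^2-3(2+\eps)\,t-12(1+\eps)^2 .
\end{equation}
An observation much shorter than $\rho^2$ will find a strong memory intact.

\paragraph{A strong memory is degraded but not lost.}
The number $f_1$ measures how faithfully the leading mode represents the memory, both in frequency and in squared overlap.
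Expanding Eq.~\eqref{h} gives $e^{-h}=\eps/8+O(\eps^2)$ for weak noise.
For strong noise, Riemann sums give $h\sim\pi^2/\log\eps$ and $\sum_j\sech s_j\sim\pi/(2h)$.
Hence
\[
f_1=1-\frac{\eps}{8}+O(\eps^2)\quad(\eps\to0),\qquad\qquad
f_1\sim\frac{2\pi}{\log\eps}\quad(\eps\to\infty).
\]
Some values are:
\begin{center}
\begin{tabular}{c|cccc}
$\eps$ & $0.1$ & $1$ & $10$ & $100$\\ \hline
$f_1$ & $0.988$ & $0.915$ & $0.735$ & $0.576$\\
$f_2$ & $0.012$ & $0.079$ & $0.204$ & $0.268$\\
$f_3$ & $0.0001$ & $0.006$ & $0.047$ & $0.100$
\end{tabular}
\end{center}
If $Z$ were restrained by plain weight decay, its norm would not depend on $\rho$, and the overlap would tend to one.
The loss arises because decorrelation senses the synapses only through activity.

\paragraph{Two inequalities select the ladder.}
Noise moves frequency down the ladder and homeostasis moves it up.
The two fluxes cancel across every gap of the ladder $f$.
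We show that a ladder whose top rungs hold more than their share leaks downward.
At late times the top $k$ rungs therefore hold at most $f_1+\dots+f_k$, for every $k$.

Among all such ladders, $f$ has the best-conditioned eigenvalues, in the sense of a weighted average.
Homeostasis must damp each mode at a rate no smaller than its squared condition number.
An exact sum rule bounds the average damping by $1+\eps/2$, and $f$ already requires all of it.
No other ladder is possible.
The full proof is in Methods and S1--S2.

\section*{Discussion}

Preserving the anti-symmetric part of connectivity does not preserve the eigenvalue it was meant to encode.
In our model this happens although homeostasis succeeds in keeping the network stable.
At the same time, the result supports a quantitative form of the proposal in \cite{SBB}: the leading mode of a strong memory keeps a positive overlap with the stored plane at every noise level.

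Later work on rotating memories has addressed their formation by spike-timing-dependent plasticity \cite{YK} and their capacity under fixed connectivity \cite{AD}.
For anti-Hebbian rules that include weight decay, the symmetric part was bounded in \cite{KS}.
The sharpest results on outliers created by imaginary perturbations \cite{DE,FKP} concern a Hermitian part that is independent of the perturbation.
We know of no earlier determination of the spectrum when that part is subject to both noise and homeostatic feedback.

Several of our tools are classical.
The function $B$ below is Liv\v sic's characteristic function \cite{Liv}, and the product formula for the condition numbers is known from scattering theory \cite{FM}.
The function whose poles form the sech ladder is an infinite-degree version of Zolotarev's extremal rational functions \cite{Akh}.
What is new is that the synaptic dynamics select it.

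The theorem does not cover saturating neurons, a finite ratio between neural and synaptic time scales, or noise in the anti-symmetric part.
Within its scope it gives a recognizable signature.
An old, strong memory should be accompanied by slower modes, with frequency ratios approaching $e^{-h}$.
The squared overlap of each mode with the memory plane should be proportional to its frequency.
Counting imaginary eigenvalue pairs would then overestimate the number of memories.

\section*{Methods}

\subsection*{\normalfont\itshape The large-network equation}

Let $w=(u+iv)/\sqrt2$, so that $A=i\rho(ww^*-\bar ww^T)$.
Let $g(z)$ be the limit of $N^{-1}\tr(z-Z_0)^{-1}$.
It is the Stieltjes transform of a probability measure on $[-p_+,-p_-]$, where $p_\pm=1+\eps\pm\sqrt{\eps(2+\eps)}$ (see S1).

Given a compactly supported probability measure $\mu$ on $\mathbb R$, we reuse our notation on $L^2(\mu)$.
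Let $Z$ be multiplication by $x$, let $e$ be the constant function $1$, and put
\[
J=Z+i\rho\,ee^*,\qquad Q(z)=(z-Z)^{-1},\qquad m(z)=e^*Q(z)e .
\]
A \emph{limit trajectory} is a weakly continuous family $(\mu_t)_{t\le T}$ with the following properties.
The supports are uniformly bounded, and that of $\mu_0$ lies in $[-p_+,0]$.
The semigroups $e^{rJ}$ decay exponentially, uniformly in $t$.
Finally, with $C$ defined by Eq.~\eqref{lyap},
\begin{equation}\label{mf}
\partial_t m=e^*Q(I-C)Qe-\eps\,g\,\partial_z m\qquad(\Im z>0).
\end{equation}

\begin{proposition}
Fix $\eps,\rho,T$.
With probability tending to one, $J_t$ is stable on $[0,T]$.
The spectral measures of $Z_t$ at $w$ form a tight sequence of processes, and every limit is almost surely a limit trajectory.
Jointly with these, at each $t$, the eigenvalues of $J_t$ in the open upper half-plane converge to those of the limit operator.
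The squared overlaps of their eigenvectors with the memory plane converge to $\Im\lambda/\rho$.
\end{proposition}

This is proved in S1--S2.
It remains to prove the first two limits of the theorem for an arbitrary sequence of limit trajectories with $\rho\to\infty$ and $T/\rho^2\to\infty$.
In the rest of Methods, constants $K$ do not depend on $\rho$, $T$ or the trajectory.
We write $\Lambda=1+\eps$.

\subsection*{\normalfont\itshape Sum rules}

Put $\alpha=-e^*Ze$ and $c=e^*Ce$.

\begin{lemma}\label{rules}
Along a limit trajectory with $\rho\ge1$:
\begin{enumerate}
\item[(a)] $\alpha=e^*C^{-1}e>0$, and $|e^*(z-J)^{-1}e|\le\sqrt{\alpha c}/\Re z$ for $\Re z>0$.
\item[(b)] $|\partial_t m(z)|\le K(1+c)/\rho^2$ when $\Re z\ge2\rho$ and $\Im z\ge2\rho$.
\item[(c)] The averages of $\alpha$ and $c$ over $[0,T]$ are at most $1+\eps/2+o(1)$ and $1+o(1)$ as $T\to\infty$.
\end{enumerate}
\end{lemma}

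\begin{proof}
Eq.~\eqref{lyap} gives $C\succeq I/\|J\|$, so $P=C^{-1}$ exists.
It also gives $P(Z+P)+(Z+P)P=-i\rho[P,ee^*]$.
Hence
\[
e^*(Z+P)e=-i\rho\int_0^\infty e^*\exp(-rP)\,[P,ee^*]\,\exp(-rP)\,e\,dr=0,
\]
since the integrand vanishes.
By Eq.~\eqref{lyap} again, $\exp(rJ^*)$ contracts the norm $|C^{1/2}\cdot|$.
Therefore
\begin{equation}\label{contr}
|C^{1/2}(z-J^*)^{-1}e|\le\sqrt c/\Re z\qquad(\Re z>0).
\end{equation}
Cauchy--Schwarz now gives (a).
For (b), use $Q(z)e=(1+i\rho m(z))(z-J^*)^{-1}e$ and Eq.~\eqref{contr} at both $z$ and $\bar z$, noting that $|\rho m|\le\frac12$.

The coefficients of $z^{-2}$ and $z^{-3}$ in Eq.~\eqref{mf}, together with $e^*(ZC+CZ)e=-2$, give
\[
\dot\alpha=c-1,\qquad \frac d{dt}\,e^*Z^2e=2+\eps-2\alpha .
\]
In particular,
\begin{equation}\label{second}
\alpha^2\le e^*Z^2e\le p_+^2+(2+\eps)t .
\end{equation}
Integrating the two differential equations gives (c).
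\end{proof}

\subsection*{\normalfont\itshape Motion of the eigenvalues}

Define
\begin{equation}\label{B}
B(z)=\frac{1+i\rho m}{1-i\rho m}=1+2i\rho\,e^*(z-J)^{-1}e,
\qquad\text{so that}\qquad
\frac1{B(z)}=1-2i\rho\,e^*(z-J^*)^{-1}e .
\end{equation}
The eigenvalues of $J$ in the upper half-plane are the zeros of $b=1-i\rho m$, with multiplicity.
Write them as $\lambda_j=\tau_j+i\rho\,\omega_j$, with $\omega_1\ge\omega_2\ge\cdots$.
If there are finitely many, pad the list with zeros.

The function $1/B$ is bounded by one in the upper half-plane and equals one at infinity.
On the real axis it is analytic and unimodular outside a compact subset of $(-\infty,0)$.
Its canonical factorization \cite{Gar} therefore reads
\begin{equation}\label{fact}
B(z)=\prod_j\frac{z-\bar\lambda_j}{z-\lambda_j}\;
\exp\Big(2i\rho\int\frac{d\nu(x)}{z-x}\Big),
\end{equation}
with a finite positive measure $\nu$ on that compact set.
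Comparing the coefficients of $z^{-1}$ and $z^{-2}$ in $\log B$ gives
\begin{equation}\label{mass}
\sum_j\omega_j+\nu(\mathbb R)=1,\qquad
\sum_j\omega_j|\tau_j|+\int|x|\,d\nu=\alpha .
\end{equation}
The coefficient of $z^{-3}$ gives $\sum_j\omega_j^3\ge1-3e^*Z^2e/\rho^2$.
With Eq.~\eqref{second} and $p_+\le2\Lambda$, this proves Eq.~\eqref{early}.

\begin{lemma}\label{motion}
Let $D(z)=B(z)/B(-z)$.
Take a simple contour in the quadrant $\Re z<0<\Im z$ that avoids the spectrum of $J$.
The eigenvalues inside it satisfy
\[
\frac d{dt}\sum\lambda_j=\sum\Big(1+\frac1{\lambda_j}+\eps g(\lambda_j)\Big)
+\frac1{4\pi i}\oint\frac{D(z)}{z^2}\,dz .
\]
\end{lemma}

\begin{proof}
Let $R=(z-J)^{-1}$ and $\tilde R=(-z-J^*)^{-1}$, and let $\Pi$ be the spectral projection of the contour.
Since $R-Q=i\rho\,Qee^*Q/b$, Eq.~\eqref{mf} says that
\[
-\partial_tb/b=\tr[(R-Q)(I-C)]+\eps g\,\partial_zb/b .
\]
Integration around the contour gives $\frac d{dt}\sum\lambda_j=\tr\Pi(I-C)+\eps\sum g(\lambda_j)$.

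Eq.~\eqref{lyap} gives $RC+C\tilde R=2R\tilde R$.
The resolvent identity has the two forms
\[
R-\tilde R=-2zR\tilde R+2i\rho\,Ree^*\tilde R=-2z\tilde RR+2i\rho\,\tilde Ree^*R .
\]
As $\tilde R$ is analytic inside the contour, the first form yields
\[
\Pi C=\frac1{2\pi i}\oint\big(-R+2i\rho\,Ree^*\tilde R\big)\frac{dz}z .
\]
The second form and Eq.~\eqref{B} yield $D-1=-4i\rho z\,e^*\tilde RRe$.
Thus $\tr\Pi C=-\sum\lambda_j^{-1}-(4\pi i)^{-1}\oint Dz^{-2}dz$.
\end{proof}

\subsection*{\normalfont\itshape Strong memories}

Rotate and rescale by $z=i\rho\zeta$, and put $B_\rho(\zeta)=B(i\rho\zeta)$.
Its poles in $\Re\zeta>0$ are $\zeta_j=\omega_j-i\tau_j/\rho$, and
\begin{equation}\label{D}
D(i\rho\zeta)=B_\rho(\zeta)\,\overline{B_\rho(\bar\zeta)} .
\end{equation}
For a summable sequence $\omega_1\ge\omega_2\ge\dots\ge0$ and a number $\delta\ge0$, define
\[
\cB(\zeta)=\exp(2\delta/\zeta)\prod_j\frac{\zeta+\omega_j}{\zeta-\omega_j},
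\qquad
\kappa_j=\prod_{l\ne j}\Big|\frac{\omega_j+\omega_l}{\omega_j-\omega_l}\Big| .
\]
The $\kappa_j$ are the condition numbers mentioned in Results.

\begin{lemma}\label{limit}
Choose one time $t$ on each of a sequence of limit trajectories with $\rho\to\infty$.
Suppose that $\alpha=o(\rho)$ and that each $\omega_j$ converges.
Form $\cB$ and $\kappa_j$ from the limits, with $\delta=1-\sum_j\lim\omega_j$.
\begin{enumerate}
\item[(a)] $1/B_\rho\to1/\cB$ locally uniformly in $\Re\zeta>0$.
\item[(b)] If $\alpha$ and $c$ stay bounded, then $\delta=0$ and the nonzero limits are distinct.
\item[(c)] If moreover $t\ge\sqrt\rho$ and $\bar c=\rho^{-1/2}\int_{t-\sqrt\rho}^tc$ stays bounded, then $\limsup\tau_j\le-\kappa_j^2$ for each $j$ with $\lim\omega_j>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $\Re\zeta>2$, Eq.~\eqref{fact} becomes
\[
\log B_\rho(\zeta)=\sum_j\int_{-\omega_j}^{\omega_j}\frac{dr}{\zeta-r+i\tau_j/\rho}
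+2\int\frac{d\nu(x)}{\zeta+ix/\rho}.
\]
By Eq.~\eqref{mass}, dropping the imaginary shifts changes this by $O(\alpha/\rho)$.
Since $\omega_j\le1/j$, what remains tends to $\log\cB$.
Vitali's theorem extends the convergence, because $|1/B_\rho|\le1$.

(b) Lemma~\ref{rules}(a) gives $|\cB(\zeta)-1|\le K/|\Im\zeta|$ for $\Im\zeta<0<\Re\zeta$.
This excludes multiple poles.
It also excludes $\delta>0$, since $|\cB|\ge|\exp(2\delta/\zeta)|$ would grow exponentially as $\zeta\to0$ along $\arg\zeta=-\pi/4$.

(c) By Lemma~\ref{rules}(b), $1/B_\rho$ changes by $O(\rho^{-1/2})$ during $[t-\sqrt\rho,t]$, on a fixed open set of $\zeta$.
By Vitali's theorem, (a) then holds uniformly over this time window.
So $B_\rho$ has exactly one pole $\zeta_j$ near $\lim\omega_j$ throughout the window.
This pole tends to $\lim\omega_j$, and $(\zeta-\zeta_j)B_\rho$ converges uniformly near it.

The residue of $\cB$ there is $\pm2\omega_j\kappa_j$.
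Eq.~\eqref{D} gives
\[
\frac12\Res_{\lambda_j}\frac{D}{z^2}
=\frac{4\kappa_j^2+o(1)}{2i\rho\,(\zeta_j-\bar\zeta_j)}
=\frac{\kappa_j^2+o(1)}{\tau_j}.
\]
By Lemma~\ref{motion}, uniformly in the window,
\[
\dot\tau_j=1+o(1)-\frac{\kappa_j^2+o(1)}{|\tau_j|}.
\]
For any fixed $\gamma>0$, this is below a negative constant whenever $|\tau_j|\le\kappa_j^2-\gamma$.
If that inequality held at time $t$, then $\tau_j$, followed backward, would reach zero in bounded time.
This contradicts stability.
\end{proof}

\subsection*{\normalfont\itshape Three properties of the sech ladder}

Suppose that $\omega_k>\omega_{k+1}$.
Let $[\zeta]\cB^2$ be the coefficient of $\zeta$ in the Laurent series of $\cB^2$ on $\omega_{k+1}<|\zeta|<\omega_k$.
Put
\[
X_n=\sum_{j\le k}\omega_j^{-n},\qquad \cR_k=\frac{[\zeta]\cB^2}{4X_1},\qquad
\Psi(\omega)=\sum_j\omega_j\kappa_j^2 .
\]
The numbers $\cR_k$ and $\kappa_j$ are unchanged by a common rescaling of $\omega$ and $\delta$.
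We write $M_k=\omega_1+\dots+\omega_k$ and $F_k=f_1+\dots+f_k$.

\begin{lemma}\label{ladder}
For $\omega=f$ and $\delta=0$ we have $\cR_k=\Lambda$ and $\kappa_k^2=\Lambda\tanh^2s_k$ for all $k$, and $\Psi(f)=1+\eps/2$.
\end{lemma}

\begin{proof}
Rescale to $\omega_j=\sech s_j$ and substitute $\zeta=\sech s$.
Then
\[
\cB^2=\prod_{n\in\mathbb Z}\coth^2\frac{s-(n-\frac12)h}{2}.
\]
This function has periods $h$ and $2\pi i$, and it is even about each $s_j$.
By Eq.~\eqref{h} it equals $4\Lambda(s-s_j)^{-2}+O(1)$ near $s_j$.
Comparing with $\cB^2\sim4\omega_j^2\kappa_j^2(\zeta-\omega_j)^{-2}$ gives the formula for $\kappa_j$.

Since $d\zeta/\zeta^2=-\sinh s\,ds$, the residue of $\cB^2/\zeta^2$ at $\omega_j$ is $-4\Lambda/\omega_j$.
Expanding a circle in the annulus to infinity gives $[\zeta]\cB^2=4\Lambda X_1$.

Likewise, the residue of $\cB^2$ at $\omega_j$ is $4\Lambda\sech''s_j=4\Lambda\omega_j(1-2\omega_j^2)$.
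By periodicity, $\cB^2$ is uniformly bounded on the shrinking circles $|\zeta|=\sech nh$.
The residues therefore add up to $4\sum\omega_j$, the coefficient of $1/\zeta$ at infinity.
Hence
\[
\Psi=\Lambda\sum\omega_j(1-\omega_j^2)=\tfrac12(\Lambda+1)\sum\omega_j .\qedhere
\]
\end{proof}

\begin{lemma}\label{compare}
Let $\sum\omega_j+\delta=1$ and $V>1$.
Suppose that $M_j\le VF_j$ for all $j$, with equality at $j=k$.
Then $\omega_k\ge Vf_k>Vf_{k+1}\ge\omega_{k+1}$, and $\cR_k<\Lambda$.
\end{lemma}

\begin{proof}
The first claim follows by subtracting partial sums.
Put $Y_1=1-M_k$, and $Y_n=\sum_{j>k}\omega_j^n$ for $n\ge3$.
Define
\[
\sum_{l\ge0}E_l\zeta^l=\exp\Big(4\sum_{n\text{ odd}}\frac{X_n\zeta^n}n\Big),\qquad
\sum_{l\ge0}H_l\zeta^{-l}=\exp\Big(4\sum_{n\text{ odd}}\frac{Y_n\zeta^{-n}}n\Big).
\]
The product of these series is $\cB^2$, and $E_1=4X_1$.
Thus
\[
\cR_k=\sum_{l\ge0}\frac{E_{l+1}}{E_1}\,H_l .
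\]
The $E_l$ and $H_l$ are polynomials with nonnegative coefficients in the $X_n$ and the $Y_n$, respectively.
We compare each term with its value for the ladder $Vf$.

Move $(\omega_1,\dots,\omega_k)$ along the straight segment to $V(f_1,\dots,f_k)$.
By summation by parts, the derivative of $X_n$ along the segment is
\[
n\sum_{j<k}(VF_j-M_j)\big(\omega_{j+1}^{-n-1}-\omega_j^{-n-1}\big)\ge0,
\]
where the $\omega_j$ are the moving values and the $M_j$ the initial ones.
At each point of the segment,
\[
\sum_lE_l\zeta^l=\prod_{j\le k}(1+\zeta/\omega_j)^2(1-\zeta/\omega_j)^{-2}.
\]
So $(E_l)$ is a convolution of log-concave sequences and is itself log-concave.
In particular $E_{l+1}\le E_1E_l$, and
\[
\frac{\partial}{\partial X_1}\frac{E_{l+1}}{E_1}=\frac{4(E_1E_l-E_{l+1})}{E_1^2}\ge0 .
\]
The partial derivatives in the other $X_n$ are also nonnegative.
Hence $E_{l+1}/E_1$ does not decrease along the segment.

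The partial sums of $(\omega_j)_{j>k}$ are at most those of $(Vf_j)_{j>k}$.
By weak majorization \cite{MOA}, each $Y_n$ with $n\ge3$ is at most its value for $Vf$.
Moreover $Y_1=1-VF_k<V(1-F_k)$.
So every $H_l$ is at most its value for $Vf$, and $H_1$ is strictly smaller.
Lemma~\ref{ladder} now gives $\cR_k<\Lambda$.
\end{proof}

\begin{lemma}\label{convex}
Let $\omega_1>\omega_2>\dots>0$, with $\sum\omega_j=1$ and $M_k\le F_k$ for all $k$.
Then $\Psi(\omega)\ge1+\eps/2$, with equality only for $\omega=f$.
\end{lemma}

\begin{proof}
The function $\chi(x)=\log|(1+x)/(1-x)|$ is convex on $(0,1)$ and on $(1,\infty)$.
The term
\[
\Psi_j=\omega_j\kappa_j^2=\omega_j\exp\Big(2\sum_{l\ne j}\chi(\omega_l/\omega_j)\Big)
\]
is thus the perspective of a convex function.
It is convex on decreasing sequences and homogeneous of degree one.
Consequently $\Psi_j(\omega)\ge\sum_l\omega_l\,\partial_l\Psi_j(f)$, with equality at $\omega=f$.

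These derivatives are scale invariant, so we evaluate them at $a_j=\sech s_j$.
Write $t_j=\tanh s_j$.
For $j\ne l$,
\[
\partial_l\Psi_j=\frac{4\Lambda a_j^2(1-a_j^2)}{a_j^2-a_l^2}.
\]
For any ladder, the residue of $\cB^2/\zeta^2$ at $\omega_l$ is $4(\partial_l\kappa_l^2-\kappa_l^2/\omega_l)$.
The proof of Lemma~\ref{ladder} therefore gives
\[
\partial_l\Psi_l=2\kappa_l^2-\Lambda=\Lambda(1-2a_l^2).
\]
To sum over $j$, we use the telescoping series
\[
\sum_{j\ne l}\frac{a_j^2}{a_j^2-a_l^2}
=\frac1{2t_l}\sum_{j\ne l}\big[\coth((l-j)h)+\coth((l+j-1)h)\big]
=\frac{2l-1-\coth2s_l}{2t_l}.
\]
The result is
\[
\Gamma_l:=\sum_j\partial_l\Psi_j(f)=\Lambda\Big[2-4\sum_ja_j^2+(4l-2)t_l-3t_l^2\Big].
\]
This sequence is strictly increasing, since
\[
(\Gamma_{l+1}-\Gamma_l)/\Lambda=4t_l+(t_{l+1}-t_l)(4l+2-3t_l-3t_{l+1})>0 .
\]
The negative terms in $\Gamma_l$ have a sum bounded uniformly in $l$, because $a_{j+1}/a_j\le a_2/a_1<1$.
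We may therefore exchange the sums over $j$ and $l$:
\[
\Psi(\omega)\ge\sum_l\Gamma_l\omega_l=\Psi(f)+\sum_k(\Gamma_{k+1}-\Gamma_k)(F_k-M_k).\qedhere
\]
\end{proof}

\subsection*{\normalfont\itshape Proof of the theorem}

\emph{The top rungs hold at most their share.}
Let $V(t)=\sup_kM_k(t)/F_k$, so that $V\le1/f_1$.
Fix $\gamma>0$.
When $V>1+\gamma$, the supremum is attained among the finitely many $k$ with $F_k<1/(1+\gamma)$.
For a maximizing $k$, put $y=V(f_k+f_{k+1})/2$.
By Lemma~\ref{compare}, the line $\Re\zeta=y$ separates the top $k$ poles from the others, at a distance bounded below.
Taking imaginary parts in Lemma~\ref{motion} and using the symmetry \eqref{D}, we get
\begin{equation}\label{flux}
\rho^2\dot M_k=\rho\Im\sum_{j\le k}\Big(\frac1{\lambda_j}+\eps g(\lambda_j)\Big)
+\frac1{8\pi i}\int_{y-i\infty}^{y+i\infty}D(i\rho\zeta)\,\frac{d\zeta}{\zeta^2}.
\end{equation}
Eqs.~\eqref{fact} and \eqref{mass} give $|D|\le K$ on this line, whatever the $\tau_j$ are.
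So $\max(V,1+\gamma)$ is Lipschitz in time, with constant $K/\rho^2$.

We claim that there is $\beta>0$ such that, for large $\rho$, every maximizing $k$ has $\rho^2\dot M_k\le-\beta$ whenever $V>1+\gamma$ and $\alpha\le\sqrt\rho$.
Otherwise, pass to a sequence of counterexamples along which $k$ is fixed and all $\omega_j$ converge.
By Eq.~\eqref{mass}, $\tau_j/\rho\to0$ for $j\le k$.
By Lemma~\ref{limit}(a), dominated convergence and $g(z)\sim1/z$, the right side of Eq.~\eqref{flux} tends to
\[
-\Lambda X_1+\tfrac14[\zeta]\cB^2=X_1(\cR_k-\Lambda).
\]
This is negative by Lemma~\ref{compare}, which proves the claim.

Integrating the derivative of $\max(V,1+\gamma)$ over $[0,T]$ gives
\[
\beta\,\big|\{t:V>1+\gamma,\ \alpha\le\sqrt\rho\}\big|
\le K\,\big|\{t:\alpha>\sqrt\rho\}\big|+\rho^2/f_1 .
\]
The right side is $o(T)$, by Lemma~\ref{rules}(c) and $T/\rho^2\to\infty$.
So the fraction of times with $V>1+\gamma$ tends to zero.

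\medskip\noindent
\emph{The sum rule forces equality.}
Choose $t$ uniformly, discarding the negligible interval $[0,\sqrt\rho]$.
By Lemma~\ref{rules}(c), the variables $\alpha,c,\bar c$ are tight.
Take any subsequential limit of their joint law with all $\omega_j\in[0,1]$ and $\tau_j\in[-\infty,0]$.
Each point in the support of this law is a limit of states to which Lemma~\ref{limit} applies.

By the first step, $M_k\le F_k<1$ almost surely.
Lemma~\ref{limit}(b) then shows that the $\omega_j$ sum to one and are positive and distinct.
Eq.~\eqref{mass}, Lemma~\ref{limit}(c) and Lemma~\ref{convex} give, almost surely,
\[
\alpha\ \ge\ \sum_j\omega_j|\tau_j|\ \ge\ \Psi(\omega)\ \ge\ 1+\eps/2 .
\]
But $\mathbb E\alpha\le1+\eps/2$, by Lemma~\ref{rules}(c) and Fatou's lemma.
All three inequalities are therefore equalities.
Thus $\omega=f$, and $\tau_j=-\kappa_j^2=-\Lambda\tanh^2s_j$.
The Proposition transfers these limits to the finite network and supplies the overlaps.\qed

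\bigskip
\begin{center}\Large\textbf{Supplementary information}\end{center}
\renewcommand{\thesection}{S\arabic{section}}

Here we prove the Proposition.
The parameters $\eps,\rho,T$ are fixed, and constants $K$ may depend on them but not on $N$.
``With high probability'' means with probability tending to one, and $|\cdot|_F$ is the Frobenius norm.

\section{The network stays stable}

\paragraph{The network without a memory.}
Let $Z^0=-P^0$ solve Eq.~\eqref{model} with $A=0$, using the same initial condition and the same noise.
Then
\[
dP^0=\big((P^0)^{-1}-I\big)\,dt-\sqrt{\eps/N}\,dG .
\]
This is a gradient diffusion in the convex potential $\tr P-\log\det P$ on positive definite matrices.
For large $N$ its stationary density is proportional to $(\det P)^{N/\eps}\exp(-N\tr P/\eps)$.
This is the Wishart law with $N+1+2N/\eps$ degrees of freedom and scale $\eps/(2N)$.

Its empirical spectrum converges in probability to the Marchenko--Pastur law on $[p_-,p_+]$, and its extreme eigenvalues converge to $p_\pm$ \cite{Sil}.
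The bidiagonal model used for this holds also for non-integer degrees of freedom \cite{DuE}.

For $t'\ge t$ we have
\[
P^0_{t'}\succeq P^0_t-(t'-t)I-\sqrt{\eps/N}\,(G_{t'}-G_t).
\]
On a fixed interval of length $r$, the increments of $G$ from its left endpoint have norm at most $3\sqrt{Nr}$ with high probability.
A fine finite grid of times thus shows that, with high probability, $P^0_t\succ pI$ on all of $[0,T]$, where $p=p_-/2$.
We stop all processes if this fails.

\paragraph{Comparison of the two networks.}
Put $X_y=iy-J$ for real $y$.
Call $J$ \emph{$d$-stable} if it is stable and every $X_y$ has all singular values at least $d$.
These singular values are always at least $|y|-\rho$.
By Plancherel's formula, $C=\pi^{-1}\int X_y^{-1}(X_y^*)^{-1}dy$.
Hence, for any two $d$-stable matrices whose anti-symmetric parts have norm at most $\rho$,
\begin{equation}\label{lip}
\|C\|\le K,\qquad |C-C'|_F\le K|J-J'|_F .
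\end{equation}

Let $\ell_0=p^2/4$, and choose $\ell_1\in(0,\ell_0)$ so small that
\begin{equation}\label{choice}
\eps\,\frac{\sqrt{\ell_0}+\sqrt{\ell_1}}{\sqrt{\ell_0}-\sqrt{\ell_1}}+2\sqrt{\ell_1}<2+\eps .
\end{equation}
Take $d=\sqrt{\ell_1}/2$, and stop also when a singular value of some $X_y$ first reaches $d$.
Initially they all exceed $p$, since the Hermitian part of $X_y$ is $P^0_0$.

Up to the stopping time, Eq.~\eqref{lip} and Gronwall's inequality give
\begin{equation}\label{close}
|Z_t-Z^0_t|_F\le K .
\end{equation}
Thus $X_y$ differs by a bounded Frobenius norm from $iy+P^0$, whose singular values are at least $p$.
It follows that $L=X_yX_y^*$ has at most $K$ eigenvalues below $\ell_0$.

\paragraph{Small singular values are repelled from zero.}
Fix $y$ and write $X=X_y$.
Eq.~\eqref{lyap} says that $XC+CX^*=2I$, so the covariance drops out of It\^o's formula for $L$:
\[
dL=\big(2I+2Z+\eps(1+N^{-1})I\big)\,dt-\sqrt{\eps/N}\,(dG\,X^*+X\,dG).
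\]
Let $\ell_{(a)}$ be the eigenvalues of $L$.
Choose orthonormal bases $(e_a)$ and $(e'_a)$ with $X^*e_a=\sqrt{\ell_{(a)}}\,e'_a$.
Since $2Z=-X-X^*$, we have $|e_a^*Ze_a|\le\sqrt{\ell_{(a)}}$.
The entry $e_a^*\,dL\,e_b$ has absolute quadratic variation at rate at most
\[
\frac\eps N\Big(\sqrt{\ell_{(a)}}+\sqrt{\ell_{(b)}}\Big)^2(1+n_{ab}),
\qquad n_{ab}=|e_a^Te'_b|^2+|e_b^Te'_a|^2,\qquad \sum_bn_{ab}=2 .
\]

Apply It\^o's formula to $\tr\varphi(L)$ with $\varphi(\ell)=(\ell_1-\ell)_+^4$, and put $S=\sum_a|\varphi'(\ell_{(a)})|$.
The first-order drift is at most $-(2+\eps-2\sqrt{\ell_1})S$.
The second-order drift is half the sum, over $a,b$, of the rates above times the divided differences of $\varphi'$.
There are three kinds of pairs.
\begin{itemize}
\item Pairs with both eigenvalues at least $\ell_1$ contribute nothing.
\item Pairs with both eigenvalues below $\ell_0$ are bounded in number, and contribute $O(1/N)$.
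\item Pairs with one eigenvalue below $\ell_1$ and the other at least $\ell_0$ contribute at most
\[
\eps\Big(1+\frac2N\Big)\frac{\sqrt{\ell_0}+\sqrt{\ell_1}}{\sqrt{\ell_0}-\sqrt{\ell_1}}\,S .
\]
\end{itemize}
By Eq.~\eqref{choice}, the total drift is at most $K/N$ for large $N$.
The martingale part has quadratic variation at most $K/N$, because $|\varphi'(L)X|_F\le K$.
Since $\tr\varphi(L)$ starts at zero, its supremum up to the stopping time tends to zero in probability.

So, with high probability, the singular values of $X_y$ stay above $0.8\sqrt{\ell_1}$.
Apply this to a finite grid in $|y|\le\rho+1$ with spacing $0.1\sqrt{\ell_1}$.
Singular values are $1$-Lipschitz in $y$, so they stay above $0.7\sqrt{\ell_1}>d$ for every $y$.
With high probability, then, no stopping occurs by time $T$.
On this event $J_t$ is $d$-stable, and Eq.~\eqref{model} also gives $\|Z_t\|\le K$ with high probability.

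\section{Passage to the large-network equation}

\paragraph{The two senses of rotation decouple.}
We claim that $w^TZ_t^jw\to0$ in probability, for each $j$ and $t$.
The laws of $Z_0$ and $G$ are orthogonally invariant.
We may therefore take $(u,v)$ to be a uniformly random orthonormal pair, and condition on $Z_0$ and $G$.

Consider the pairs for which $J$ stays $d$-stable on $[0,T]$.
On this set, Eq.~\eqref{lip} and Gronwall's inequality show that $w^TZ_t^jw$ is a $K$-Lipschitz function of $(u,v)$.
The rotation $(u,v)\mapsto(-v,u)$ preserves $A$ and reverses the sign of this function.
The subsets where its real part exceeds $\gamma$, and where it is below $-\gamma$, thus have equal measure.
They lie at distance at least $2\gamma/K$.

By concentration of measure on orthonormal pairs \cite{GM}, two sets at a fixed positive distance cannot both keep a positive measure as $N\to\infty$.
So both measures tend to zero.
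The same argument applies to the imaginary part, and the claim follows.

\paragraph{The limit equation.}
With $Q=(z-Z_t)^{-1}$, It\^o's formula gives
\[
d(w^*Qw)=\Big[w^*Q(I-C)Qw+\frac\eps N(\tr Q)\,w^*Q^2w+O(1/N)\Big]dt
+\sqrt{\eps/N}\;w^*Q\,dG\,Qw .
\]
The drift is bounded and the martingale has variance $O(1/N)$.
The spectral measures have uniformly bounded supports, so they form a tight sequence of processes.
By Eq.~\eqref{close} and the stationarity of $Z^0$, we have $N^{-1}\tr Q\to g(z)$.

Take a convergent subsequence, and consider the $(w,w)$ entry of any word in $Z$ and $A=i\rho(ww^*-\bar ww^T)$.
Every term that involves $\bar ww^T$ contains a factor $w^TZ^jw$ and vanishes in the limit.
The entry therefore converges to the $(e,e)$ entry of the same word in $Z$ and $i\rho\,ee^*$ on $L^2(\mu_t)$.

The bounds $I/K\preceq C\preceq KI$ and Eq.~\eqref{lyap} give $\|\exp(rJ)\|\le K\exp(-r/K)$.
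This estimate passes to the limit operator, because polynomials are dense in $L^2(\mu_t)$.
It also shows that
\[
C=2\int_0^\infty\exp(rJ)\exp(rJ^*)\,dr
\]
is uniformly approximated by polynomials in $J$ and $J^*$.
The resolvent $Q$ is uniformly approximated by polynomials in $Z$.
Hence the drift converges to the right side of Eq.~\eqref{mf}, which is continuous in $t$.
The limit is a limit trajectory.

\paragraph{Eigenvalues and eigenvectors.}
Locally uniformly in the upper half-plane,
\[
\frac{\det(z-J)}{\det(z-Z)}\ \longrightarrow\ (1-i\rho m)(1+i\rho m),
\]
because the left side is a $2\times2$ determinant whose off-diagonal entries vanish in the limit.
There $|1+i\rho m|\ge1$.
Hurwitz's theorem and the bound on $\|J\|$ give the convergence of the eigenvalues.

Let $y$ be a unit eigenvector for one of these eigenvalues $\lambda$.
Multiplying $y=Q(\lambda)Ay$ by $w^T$ gives $(1+i\rho\,w^*Qw)\,w^Ty\to0$, and so $w^Ty\to0$.
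Finally,
\[
\frac{\Im\lambda}\rho=|w^*y|^2-|w^Ty|^2,\qquad
|u^Ty|^2+|v^Ty|^2=|w^*y|^2+|w^Ty|^2 .
\]
The two left sides have the same limit, which completes the proof.\qed

\end{document}
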